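\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\h}{\mathsf h}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\PS}{\ensuremath{\mathsf{PSpace}}}
\newcommand{\AEE}{\ensuremath{\mathsf{2AExp}_{\mathrm{pol}}}}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\quo}{quo}
\DeclareMathOperator{\rem}{rem}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\id}{id}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Changing the compass:\\ a trichotomy for logics of positions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The compass logic of positions describes agents on the square grid by means of steps and rays along the two axes. Its only atoms name the agents' positions, and its satisfiability problem is in $\NP$. We replace the axes by any fixed finite set of pairwise non-parallel lattice vectors, in any dimension, and determine the complexity of satisfiability in every case. It is $\NP$-complete, $\PS$-complete, or polynomial-time equivalent to full Presburger arithmetic, according to whether the largest number of independent directions avoiding a hyperplane spanned by directions is one, two, or at least three. The last case occurs with one agent and five directions in three-dimensional space. As an application, we add repeated moves of a fixed number $n\geq2$ of agents to the planar logic. The result is $\PS$-complete if the agents move one at a time, and equivalent to Presburger arithmetic if they may move together.
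\end{abstract}

\section{Introduction}

Modal logics that look along the axes of a plane tend to be undecidable. Venema's compass logic \cite{Venema} is a well-known example \cite{MR}. Balbiani, Fern\'andez-Duque and Lorini \cite{BFL} found an exception, the \emph{compass logic of positions} $\textsf{CL-P}^*$. It is interpreted over $\Z^2$, its atoms say that a given agent is here, and its programs make one step, or any number of steps, in one of the four compass directions. They proved that its satisfiability problem is in $\NP$ by shrinking the empty strips between agents.

That argument depends on the choice of directions. An agent on a hexagonal board has three axes, a chess queen has four, and an agent in three-dimensional space may have many more. This raises the question that we answer here: \emph{which compasses have an easy logic of positions, and how hard are the others?}

The answer depends on one number. Given a finite set $D$ of pairwise non-parallel vectors generating a lattice, take a hyperplane spanned by members of $D$ and compute the rank of the remaining members. We call the largest such rank the \emph{spread} of $D$. For each fixed $D$, satisfiability is
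\begin{itemize}
\item $\NP$-complete if the spread is one;
\item $\PS$-complete if the spread is two;
\item $\AEE$-complete if the spread is at least three.
\end{itemize}
Here $\AEE$ is alternating doubly exponential time with polynomially many alternations, the class for which Presburger arithmetic is complete \cite{Berman}. Formulas may mention any number of agents, but the last two lower bounds need only one. For example, the three axes of $\Z^3$ give $\NP$. Adding the diagonal $(1,1,0)$ gives $\PS$, and adding $(1,0,1)$ as well gives $\AEE$.

The first case is a routine extension of \cite{BFL}. The closest precedents for the second are the $\PS$-completeness results for first-order theories of temporal constraints \cite{Koubarakis} and for additive circuits over sets of integers \cite{Travers}. Our upper bound uses the methods of Cooper \cite{Cooper} and of Ferrante and Rackoff \cite{FeR}. What makes it work is that, in spread two, finitely many slopes suffice for all formulas.

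The main work is the third lower bound. We take from Fischer and Rabin \cite{FiR} the use of repeated squaring and of Chinese remaindering. However, their way of keeping formulas short needs spare variables, and a point of $\Z^3$ holds only three integers. This is a real restriction: on linear orders, four variables are exponentially more succinct than three \cite{GS}. We show that quantification along a \emph{ray} can replace the missing variables.

Section~\ref{sec:compass} defines the logics and describes the compasses of spread at most two. Section~\ref{sec:hard} proves the lower bounds. Section~\ref{sec:small} proves the upper bounds and completes the classification. Section~\ref{sec:motion} applies it to agents moving in the ordinary plane, and Section~\ref{sec:persp} lists some remaining questions.

\section{Compasses}\label{sec:compass}

\subsection{Syntax}

\begin{definition}[Compass]
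A \emph{compass} is a finite set $D$ of nonzero, pairwise non-parallel vectors that generates the group $\Z^d$, where $d\geq1$.
\end{definition}

Every lattice is isomorphic to some $\Z^d$, so this covers the hexagonal grid and other lattices. Write $\pm D=D\cup-D$. The language $\mathcal L(D)$ is given by
\[
\alpha::=v\mid v^*\qquad\qquad
\varphi::=\h_i\mid\neg\varphi\mid\varphi\wedge\varphi\mid[\alpha]\varphi,
\]
where $v\in\pm D$ and $i$ is a positive integer. The other connectives and $\langle\alpha\rangle$ are the usual abbreviations. The size of a formula is its length as a string, and its degree is its modal nesting depth.

The compass is always fixed, and reductions are polynomial-time many-one reductions. Berman \cite{Berman} proved that Presburger arithmetic, the first-order theory of $(\Z,0,1,+,\leq)$, is $\AEE$-complete. (His statement has linearly many alternations; padding gives polynomially many.)

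\subsection{Semantics}

A \emph{position model} for the agents $1,\dots,n$ is a tuple $p=(p_1,\dots,p_n)$ of points of $\Z^d$, not necessarily distinct. For $x\in\Z^d$, the non-Boolean truth conditions are:
\begin{align*}
p,x\models\h_i&\iff x=p_i,\\
p,x\models[v]\varphi&\iff p,x+v\models\varphi,\\
p,x\models[v^*]\varphi&\iff p,x+\lambda v\models\varphi\text{ for all }\lambda\in\N.
\end{align*}
Here $0\in\N$. A formula is \emph{satisfiable} if it holds at some point of some model. For $D=\{(1,0),(0,1)\}$ this is $\textsf{CL-P}^*$.

For $Y\subseteq\pm D$, let $\Z Y$ be the group generated by $Y$. Let $\Diamond_Y$ be the concatenation of the prefixes $\langle v^*\rangle\langle(-v)^*\rangle$ for $v\in Y$. Thus $\Diamond_Y\varphi$ holds at $x$ iff $\varphi$ holds somewhere in $x+\Z Y$. When there is one agent, we write $\h$ for $\h_1$.

\subsection{Spread}

\begin{definition}[Spread]
The \emph{spread} $\spr(D)$ is the maximum rank of $D\setminus H$, where $H$ ranges over the linear hyperplanes of $\Q^d$ spanned by subsets of $D$.
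\end{definition}

A \emph{circuit} is a minimal linearly dependent set. We say that $D$ is the \emph{direct sum} of some blocks if they partition $D$ and $\Q^d$ is the direct sum of their spans.

\begin{proposition}\label{prop:structure}
A compass has spread one iff it is linearly independent. It has spread at most two iff it is a direct sum of blocks each of which has rank at most two or is a circuit.
\end{proposition}

\begin{proof}
The sets $D\setminus H$ are the cocircuits of the matroid of $D$. We use the following standard facts \cite[Chapters 2 and 4]{Oxley}. A matroid is the direct sum of its connected components. The cocircuits of a direct sum are those of its blocks. Two distinct elements of a component lie in a common circuit and in a common cocircuit. A circuit and a cocircuit never have exactly one common element.

If the spread is one, all cocircuits are singletons, since no two vectors are parallel. So all components are singletons and $D$ is independent. The converse is clear.

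The cocircuits of a circuit are its two-element subsets, so a direct sum as in the statement has spread at most two. Conversely, let $\spr(D)\leq2$ and let $C$ be a component of rank at least three. Suppose that three distinct vectors $a,b,c\in C$ lie in a plane. Choose $q\in C$ outside this plane, and a cocircuit $D\setminus H$ containing $a$ and $q$. As $a$ is in the span of $b$ and $c$, one of $b,c$ is outside $H$. Then $D\setminus H$ has rank at least three, a contradiction.

Hence any three members of $C$ are independent, and cocircuits in $C$ have at most two elements. It follows that every two-element subset of $C$ is a cocircuit. A circuit contained in $C$ must therefore be all of $C$.
\end{proof}

For example, every planar compass with at least three vectors has spread two, and so do the four long diagonals of a cube. A compass in $\Z^3$ has spread three iff it has at least five vectors and no plane contains all but one of them.

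\section{Hardness}\label{sec:hard}

\subsection{Registers}

We first pass to two logics that do not depend on $D$. For $r\in\{2,3\}$, formulas of $\Reg_r$ are evaluated at tuples $(x_1,\dots,x_r)\in\Z^r$. We also call the variables $x,y,z$. The atoms are
\[
x_i=0,\qquad x_i=1,\qquad x_1+\dots+x_r=0.
\]
Besides the Boolean connectives there are operators $[x_i{\downarrow}]$ and $[x_i{\uparrow}]$. The formula $[x_i{\downarrow}]\varphi$ says that $\varphi$ holds whenever $x_i$ is replaced by a smaller or equal integer, and $[x_i{\uparrow}]$ is symmetric. The logic $\Reg_2$ also has operators $[\nwarrow]$ and $[\searrow]$, which range over the results of adding a nonnegative multiple of $(-1,1)$ and of $(1,-1)$, respectively.

We define $\forall x_i$ as $[x_i{\downarrow}][x_i{\uparrow}]$, and $x_i\geq0$ as $\langle x_i{\downarrow}\rangle\,x_i=0$. Variables can be permuted without changing the size of a formula. Notation such as $W(z,y)$ refers to a permuted copy of a formula $W(x,y)$ whose truth depends only on $x$ and $y$.

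\begin{lemma}\label{lem:reg}
Let $r\in\{2,3\}$ and $\spr(D)\geq r$. Truth of $\Reg_r$-formulas at the origin reduces to satisfiability of one-agent formulas of $\mathcal L(D)$.
\end{lemma}

\begin{proof}
Choose a hyperplane $H$ with a basis $X\subseteq D$, and an independent set $U=\{u_1,\dots,u_r\}\subseteq D\setminus H$. The group $\Z^d/\Z X$ has rank one, and each $u_i$ has infinite order in it. So the images of the groups $\Z u_i$ have finite index, and their intersection is infinite cyclic. Let $\gamma$ generate it, and let $e_i=a_iu_i$ be the unique multiple of $u_i$ with image $\gamma$. Replacing $u_i$ by $-u_i$ if necessary, assume $a_i>0$. We represent $(x_1,\dots,x_r)$ by the point $\sum x_ie_i$ of the lattice $\Gamma=\sum\Z e_i$.

Place the agent at $0$ and put
\[
\mathit{axis}_i=\Diamond_{\{u_i\}}\h\wedge\bigwedge_j\Diamond_{X\cup\{u_j\}}\h,
\qquad
\mathit{grid}=\bigwedge_i\Diamond_{U\setminus\{u_i\}}\mathit{axis}_i.
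\]
By the choice of $\gamma$, the formula $\mathit{axis}_i$ defines $\Z e_i$. As $U$ is independent, $\mathit{grid}$ defines $\Gamma$.

We now give a translation $\varphi\mapsto\varphi^\circ$ that is correct on $\Gamma$. It commutes with the Boolean connectives. The atom $x_i=0$ becomes $\Diamond_{U\setminus\{u_i\}}\h$, and $x_i=1$ becomes the same formula preceded by $a_i$ copies of $[-u_i]$. The atom $\sum x_i=0$ becomes $\Diamond_X\h$, since the image of $\sum x_ie_i$ is $(\sum x_i)\gamma$. The formula $[x_i{\uparrow}]\varphi$ becomes $[u_i^*](\mathit{grid}\to\varphi^\circ)$, and $[x_i{\downarrow}]$ uses $-u_i$ instead.

If $r=2$, then $\Gamma\cap\Z X=\Z(e_2-e_1)$. Change signs in $X=\{v_1,\dots,v_{d-1}\}$ so that $e_2-e_1$ has nonnegative coordinates in this basis. The nonnegative integer combinations of $X$ that lie in $\Gamma$ are then exactly the nonnegative multiples of $e_2-e_1$. So $[\nwarrow]\varphi$ becomes $[v_1^*]\cdots[v_{d-1}^*](\mathit{grid}\to\varphi^\circ)$, and $[\searrow]$ uses the opposite vectors.

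The translation has linear size. All one-agent models are translates of each other, so $\varphi$ holds at the origin iff $\h\wedge\varphi^\circ$ is satisfiable.
\end{proof}

\subsection{Two registers}

Write $\Diamond$ for $\langle\nwarrow\rangle\langle\searrow\rangle$, which ranges over all points with the current value of $x+y$. From a formula for $x=a$ we obtain the formula $\Diamond(x=a\wedge y=0)$ for $x+y=a$. Given $\psi(x)$, we can then express $\psi(x+a)$ by
\begin{equation}\label{eq:shift}
\exists y\,\bigl(x+y=0\wedge\exists x\,(x+y=a\wedge\psi(x))\bigr).
\end{equation}

\begin{lemma}\label{lem:const}
Given $a\in\N$ in binary, a $\Reg_2$-formula for $x=a$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
Suppose that $\varphi$ defines the rectangle $[0,b]\times[0,c]$. Let $\theta$ be $(x=0\wedge y\geq0)\vee(y=0\wedge x\geq0)$. For $t\geq0$, the formula $\langle\nwarrow\rangle\varphi$ holds at $(0,t)$ iff $t\leq c$, and at $(t,0)$ iff $t\leq b+c$. Hence
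\[
x\geq0\wedge y\geq0\wedge[y{\downarrow}][x{\downarrow}]\bigl(\theta\to\langle\nwarrow\rangle\varphi\bigr)
\]
defines $[0,b+c]\times[0,c]$. It contains $\varphi$ once. Start from $[0,1]^2$ and repeat this step, exchanging $x$ and $y$ each time. Applying $\exists y$, we obtain a formula $I(x)$ of size $O(j)$ for $0\leq x\leq F_j$, where $F_j$ is the $j$-th Fibonacci number. Then $I(x)\wedge\neg I(x+1)$ defines $x=F_j$.

Finally, $\exists y\,(y=0\wedge\Diamond(x=b\wedge y=c))$ defines $x=b+c$, and the greedy algorithm writes $a>0$ as a sum of distinct Fibonacci numbers.
\end{proof}

\begin{theorem}\label{thm:pshard}
If $\spr(D)\geq2$, satisfiability of one-agent formulas of $\mathcal L(D)$ is $\PS$-hard.
\end{theorem}

\begin{proof}
A \emph{subset-sum game} consists of pairs $\{a_1,b_1\},\dots,\{a_m,b_m\}$ of natural numbers and a target $t$, all in binary. A universal and an existential player alternately choose one number from the next pair. The existential player wins if the sum is $t$. Deciding whether she has a winning strategy is $\PS$-complete (\cite[Lemma 2]{FJ}, following \cite{Travers}).

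Let $\psi_m(x)$ be $x=t$, and let $\theta_i$ be $x+y=a_i\vee x+y=b_i$. Let $\psi_{i-1}(x)$ be
\[
\exists y\,\bigl(x+y=0\wedge\exists x\,(\theta_i\wedge\psi_i(x))\bigr)
\quad\text{or}\quad
\exists y\,\bigl(x+y=0\wedge\forall x\,(\theta_i\to\psi_i(x))\bigr),
\]
according to whether move $i$ is existential or universal. As in \eqref{eq:shift}, $\psi_i(x)$ says that the existential player wins if the sum after $i$ moves is $x$. Apply Lemmas~\ref{lem:const} and~\ref{lem:reg} to $\psi_0$.
\end{proof}

\subsection{Three registers}

We now work in $\Reg_3$ and identify functions with their graphs. A relation that depends on a parameter is \emph{short} if a formula for it can be computed in time polynomial in the parameter.

Boolean operations, converse, and the composition $\exists z\,(R(x,z)\wedge S(z,y))$ use each argument once. So an expression of polynomial size built by these operations from short binary relations is short. The formula $\exists z\,(z=0\wedge x+y+z=0)$ defines $y=-x$, and composing it with itself gives equality. Composing $\exists z\,(R(x,z)\wedge x+y+z=0)$ with $y=-x$ gives the relation $R(x,y-x)$. In this way we obtain the order, successor and doubling, and we see that $x\mapsto x\pm f(x)$ is short whenever $f$ is.

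The difficulty is that a recursive definition which uses the previous stage twice produces exponentially long formulas. The next lemma removes it.

\begin{definition}[Derivation]
A \emph{derivation} is a list of binary relations on $\N$. Each is either \emph{initial}, and given by a $\Reg_3$-formula, or is obtained from specified earlier relations $R,S$ as the set of all $(a,b)\in\N^2$ satisfying one of the following:
\begin{enumerate}
\item[(i)] $\neg R(a,b)$, or $R(a,b)\wedge S(a,b)$;
\item[(ii)] $R(a,b+1)$, or $R(a,a+b)$, or $R(a,|b-a|)$, or $R(b,a)$;
\item[(iii)] there is $c\in\N$ such that $R(c,b)$ holds and $S(c,a')$ holds for all $0\leq a'\leq a$.
\end{enumerate}
\end{definition}

\begin{lemma}[Sharing]\label{lem:share}
Given a derivation, a $\Reg_3$-formula for its last relation can be computed in polynomial time.
\end{lemma}

\begin{proof}
Let the derivation have $m$ entries, and let $M$ be the power of two with $2m<M\leq4m$. Multiplication by $M$ and the residue classes modulo $M$ are short. Say that $W(x,y)$ \emph{stores} a list $R_1,\dots,R_l$, where $l<M$, if
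\[
W(Ma,Mb+i)\iff R_i(a,b)\qquad(a,b\in\N,\ 1\leq i\leq l).
\]

\emph{Claim.} Let $W$ store $R_1,\dots,R_{j-1}$, where $j<M$. Let $R_j$ be initial, or be obtained from $R=R_s$ and $S=R_t$ with $s,t<j$ by an operation other than complement. Then we can construct a formula $W'$ that stores $R_1,\dots,R_j$ and consists of one copy of $W$ and polynomially many further symbols.

The claim implies the lemma. We maintain a stored list that is closed under complement, so complement steps need no action. For any other entry we append it, negate the storing formula, and append the entry again. Negation complements every stored relation, so it only reorders the old ones, and the new list contains both the entry and its complement. There are at most $2m$ appending steps, each of additive polynomial cost. At the end we recover the required $R_i$ by composing with $a\mapsto Ma$ and $b\mapsto Mb+i$ on $\N$.

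To prove the claim, let $J$ be the formula $y\equiv j\pmod M$. Let $g_i(y)=y-j+i$ if $J$ holds, and $g_i(y)=y$ otherwise.

\emph{Initial relations.} Take $(\neg J\wedge W)\vee\bigl(J\wedge R_j(x/M,(y-j)/M)\bigr)$.

\emph{Intersection.} Take $\forall z\,\bigl((z=g_s(y)\vee z=g_t(y))\to W(x,z)\bigr)$.

\emph{Operations} (ii). Using one copy of $W$, we can precompose $W$ with the exchange of the two coordinates, or with a short function applied to one coordinate. For a short $\theta(x,y)$, we can also precompose it with the map that replaces $y$ by $x+y$ when $\theta$ holds and does nothing otherwise:
\[
\exists z\,\Bigl(\bigl((\theta\wedge x+y+z=0)\vee(\neg\theta\wedge z=-y)\bigr)\wedge\exists y\,(y=-z\wedge W(x,y))\Bigr).
\]
Conjugating by exchanges and sign changes, we can add either coordinate to the other, or subtract it, conditionally on $J$.

It suffices to compose a bounded number of these maps so as to fix the pairs $(Ma,Mb+i)$ with $i<j$ and send $(Ma,Mb+j)$ to the pair coding the required instance of $R_s$. For $R(a,b+1)$, a function of $y$ does this. For $R(a,a+b)$, conditionally add $x$ to $y$ and apply $g_s$. For $R(a,|b-a|)$, conditionally subtract $x$ from $y$, and then send $y=Mk+j$ to $M|k|+s$. For $R(b,a)$, use
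\begin{align*}
(Ma,Mb+j)&\mapsto(Ma,M(a+b)+j)\mapsto(-Mb-j,M(a+b)+j)\\
&\mapsto(Mb,M(a+b)+j)\mapsto(Mb,Ma+j)\mapsto(Mb,Ma+s).
\end{align*}
The third map sends $x$ to $-x-j$ if $x\equiv-j\pmod M$ and fixes every other $x$.

\emph{Operation} (iii). Let $g(x)=x+t$ for $x\geq0$ and $g(x)=g_s(-x)$ for $x<0$. Put
\begin{align*}
\theta_1&=(J\wedge z\in M\N)\vee(\neg J\wedge z=x),\\
\theta_2&=(x=-y)\vee(J\wedge x\in M\N),\\
W'&=\exists z\,\Bigl(\theta_1\wedge[x{\downarrow}]\bigl(\theta_2\to\exists y\,(y=g(x)\wedge W(z,y))\bigr)\Bigr).
\end{align*}
Evaluate $W'$ at $(Ma,Mb+i)$. Since $-y<0\leq x$, the operator $[x{\downarrow}]$ always reaches the value $-y$. If $i<j$, then $z=Ma$ and only this value satisfies $\theta_2$, so $W'$ says $W(Ma,Mb+i)$. If $i=j$, then $z=Mc$ for a freely chosen $c\in\N$. The value $x=-y$ tests $W(Mc,Mb+s)$, and the values $x=Ma'$ with $0\leq a'\leq a$ test $W(Mc,Ma'+t)$. This is (iii).
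\end{proof}

\begin{lemma}\label{lem:functions}
Let $f,g$ be partial functions on $\N$. A bounded number of derivation steps produces $g\circ f$, $f+\id$ and $f-\id$, the last being defined where it is nonnegative. If $f$ is injective, the same holds for $f^{-1}$ and $f+g$.
\end{lemma}

\begin{proof}
Let $G$ be the graph of $f$. The functions $f+\id$, $f-\id$ and $f^{-1}$ are given by $a\leq b\wedge G(a,|b-a|)$, by $G(a,a+b)$ and by $G(b,a)$.

For composition, regard an inequality with an undefined term as false. Apply (iii) to $c=g(b)$ and $a'\leq c$ to get the relation $a\leq g(b)$. Using its converse, apply (iii) to $c=f(b)$ and $a'\leq g(c)$ to get $a\leq g(f(b))$. If $R$ is the converse of this relation, then $R(a,b)\wedge\neg R(a,b+1)$ is the graph of $g\circ f$.

Finally, $f+g=(\id+g\circ f^{-1})\circ f$ when $f$ is injective.
\end{proof}

Put $B_j=2^{2^j}$. For $u\in\N$, let $\quo_j(u)$ and $\rem_j(u)$ be the quotient and remainder of $u$ on division by $B_j$.

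\begin{lemma}\label{lem:div}
With parameter $n$, the following are short: multiplication by $B_j$ on $\N$, $\quo_j$ and $\rem_j$, for $j\leq n$; and the relation $\{(a,w)\in\N^2: a<B_n\text{ and }a\mid w\}$.
\end{lemma}

\begin{proof}
Multiplication by $B_{j+1}$ is multiplication by $B_j$ applied twice, and $\quo_{j+1}=\quo_j\circ\quo_j$. So these functions are short by Lemmas~\ref{lem:share} and~\ref{lem:functions}. Hence $\rem_j(u)=u-B_j\quo_j(u)$ is short too.

Let $K=B_n$. For $b\in\N$ and $0\leq a<K$, define
\[
P_j(Kb+a)=Kb\cdot\rem_j(a),\qquad \sh_j(Kb+a)=Kb+\quo_j(a).
\]
The function $P_0$ is short, since $P_0(u)$ is $K\quo_n(u)$ for odd $u$ and $0$ for even $u$. The function $\sh_j$ is short, since its graph is
\[
\quo_n(y)=\quo_n(x)\wedge\rem_n(y)=\quo_j(\rem_n(x)).
\]
Take these functions, and multiplication by each $B_j$, as initial relations of a new derivation.

The identity $\rem_{j+1}(a)=\rem_j(a)+B_j\rem_j(\quo_j(a))$ gives
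\[
P_{j+1}=\bigl((P_j+\id)+B_j\cdot(P_j\circ\sh_j)\bigr)-\id.
\]
The function $P_j+\id$ sends $Kb+a$ to $Kb(1+\rem_j(a))+a$. It is injective, because its value determines first $a$ and then $b$. By Lemma~\ref{lem:functions}, $P_{j+1}$ is derived from $P_j$ in a bounded number of steps. So $P_n$ is short by Lemma~\ref{lem:share}.

As $P_n(Kb+a)=Kab$, the required relation is
$\exists u\,(\rem_n(u)=a\wedge\quo_n(P_n(u))=w)$.
\end{proof}

The number $w$ in Lemma~\ref{lem:div} is unbounded. This allows one register to hold doubly exponentially many bits.

\begin{lemma}\label{lem:universal}
Let $n\geq4$ and $B=B_{n-1}$. There is a set $E\subseteq\N$, short with parameter $n$, such that every $A\subseteq\{0,\dots,B-1\}$ equals $\{a:0\leq a<B,\ w+a\in E\}$ for some $w$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the set of primes strictly between $B$ and $B^2=B_n$. Let $E$ be the set of positive integers with a divisor in $\Pi$. By Lemma~\ref{lem:div}, $\Pi$ is short, and hence so is $E$.

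Chebyshev's bound $\pi(N)\geq N/(2\log_2N)$ and $B\geq256$ give $|\Pi|\geq B^2/(4\log_2B)-B\geq B$. So we may choose distinct primes $q_a\in\Pi$ for $a\in A$. By the Chinese remainder theorem there is $w>0$ with $w\equiv-a\pmod{q_a}$ for $a\in A$, and $w\equiv-B\pmod q$ for all other $q\in\Pi$. Let $0\leq a'<B$. Since all primes in $\Pi$ exceed $B$, the prime $q_a$ divides $w+a'$ iff $a'=a$, and the other primes in $\Pi$ do not divide $w+a'$.
\end{proof}

\begin{theorem}\label{thm:pahard}
If $\spr(D)\geq3$, satisfiability of one-agent formulas of $\mathcal L(D)$ is $\AEE$-hard.
\end{theorem}

\begin{proof}
Let $L\in\AEE$, and record the choices of an alternating machine for $L$ in one word per alternation phase. This gives a polynomial $k=k(|\omega|)\geq|\omega|+2$ and a deterministic polynomial-time one-tape machine $\mathcal M$ such that, with $T=B_k$,
\[
\omega\in L\iff\exists Y_1\,\forall Y_2\cdots\ \bigl(\mathcal M\text{ accepts }Y_1\cdots Y_k\#\omega\bigr).
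\]
The $k$ quantifiers alternate and range over $\{0,1\}^T$. For a large enough constant $e$ and $S=B_{k+e}$, the computation of $\mathcal M$ fits into an $S\times S$ Cook--Levin tableau over symbols $1,\dots,g$, where $g<S$ is constant and $kT<S$.

Apply Lemma~\ref{lem:universal} with $n=k+e+3$, so that $B=S^4$. Every integer $w$ names a word of $B$ bits, whose bit $a$ is $1$ iff $w+a\in E$, and every such word has a name. Read the first $kT$ bits as $Y_1\cdots Y_k$. For $1\leq\gamma\leq g$ and $0\leq i,j<S$, read bit $\gamma S^2+iS+j$ as saying that entry $(i,j)$ of the tableau is $\gamma$.

Let $\mathit{Acc}(w)$ say that every entry has exactly one symbol, that row $0$ is the initial configuration on $Y_1\cdots Y_k\#\omega$, that all $2\times3$ windows are legal, and that the accepting state occurs. This is a conjunction of polynomially many statements of the form
\[
\forall a\,\bigl(U(a)\to\chi(w+a)\bigr)
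\]
and their negations. Here $\chi$ is a Boolean combination of boundedly many translates of $E$. The set $U$ is an interval, intersected in the case of windows with $\rem_{k+e}(a)<S-2$. All offsets and endpoints are sums of polynomially many of the numbers $\pm1,\pm T,\pm S,\pm S^2$. So $U$ and $\chi$ are short. The expression $\chi(w+a)$ stands for $\exists z\,(w+a+z=0\wedge\chi(-z))$, which has three variables. Hence $\mathit{Acc}$ is short. So is
\[
\mathit{Same}_i(w,w')=\forall a\,\bigl(0\leq a<iT\to(w+a\in E\leftrightarrow w'+a\in E)\bigr),
\]
since each side of the equivalence is a short binary relation.

Let $\psi_k(w)=\exists w'\,(\mathit{Same}_k(w,w')\wedge\mathit{Acc}(w'))$. For $i=k,\dots,1$, put
\[
\psi_{i-1}(w)=
\begin{cases}
\exists w'\,(\mathit{Same}_{i-1}(w,w')\wedge\psi_i(w'))&\text{if $i$ is odd,}\\
\forall w'\,(\mathit{Same}_{i-1}(w,w')\to\psi_i(w'))&\text{if $i$ is even.}
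\end{cases}
\]
By downward induction, $\psi_i(w)$ holds iff the words $Y_1,\dots,Y_i$ named by $w$ satisfy the rest of the quantified statement. Thus $\omega\in L$ iff $\psi_0$ holds at the origin. This formula is computed in polynomial time, and Lemma~\ref{lem:reg} applies.
\end{proof}

\section{Small models}\label{sec:small}

As in \cite{BFL}, we use bounded bisimulations. Let ${\sim_0}\supseteq{\sim_1}\supseteq\dots\supseteq{\sim_k}$ be symmetric relations on pairs $(x,p)$ of a point and a model. Suppose that $\sim_0$ preserves atoms, and that from $\sim_{j+1}$-related pairs every move of a program can be matched by a move of the same program so as to reach $\sim_j$-related pairs. Then, by induction, $\sim_j$ preserves all formulas of degree at most $j$. Below we number the agents of a given formula $1,\dots,n$.

\subsection{Spread one}

The next proof is the gap-removal argument of \cite{BFL}, carried out in each coordinate.

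\begin{theorem}\label{thm:np}
If $\spr(D)=1$, satisfiability for $\mathcal L(D)$ is $\NP$-complete.
\end{theorem}

\begin{proof}
Any subset of the atoms $\h_i$ can be made true at a point, which gives $\NP$-hardness. For the upper bound we may assume, by Proposition~\ref{prop:structure}, that $D$ is the standard basis. Let $\varphi$ have degree $k$ and be satisfied in $p$. In each coordinate, shorten to $2k+2$ every longer gap between consecutive values taken by the agents. Call the resulting model $p'$.

In a given coordinate, the \emph{$j$-type} of an integer is the list of its differences from the agents' values, each clipped to $[-j-1,j+1]$. For $j\leq k$, the same $j$-types occur in both models. Indeed, an integer within distance $j$ of an agent is matched by the integer with the same offset from that agent. Any other integer lies beyond all agents, or in a gap whose length is at least $2j+2$ in both models.

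On the points of these two models, let $\sim_j$ be equality of $j$-types in all coordinates. It preserves atoms. Single steps are matched because the $(j+1)$-type of $a$ determines the $j$-types of $a\pm1$. Consider a move along a ray. If it preserves the $j$-type, match it by staying put. Otherwise the new type occurs in the same direction on the other side, because types depend monotonically on the integer. So $\varphi$ is satisfied in $p'$.

After a translation, all coordinates of $p'$ lie in $[0,N]$, where $N=(2k+2)n$. Guess such a model. Every point is $\sim_k$-related to the nearest point of the box $[-k-1,N+k+1]^d$. Since $d$ is fixed, we can label the points of this box with the subformulas true at them in polynomial time.
\end{proof}

\subsection{Spread two}

Eliminating a quantifier along $v$ combines two linear constraints into one that is constant along $v$. In spread two, a finite family of linear forms is closed under this operation.

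\begin{lemma}\label{lem:forms}
Let $\spr(D)\leq2$. There is a finite set $\mathcal F$ of linear forms with integer coefficients, containing the zero form and having common kernel $\{0\}$, with the following property. If $v\in\pm D$, $f,g\in\mathcal F$ and $f(v)g(v)\neq0$, then
\begin{equation}\label{eq:closed}
\frac{f}{f(v)}-\frac{g}{g(v)}=r\ell\qquad\text{for some }r\in\Q\setminus\{0\}\text{ and }\ell\in\mathcal F.
\end{equation}
\end{lemma}

\begin{proof}
Rescaling the forms does not affect the property, so rational coefficients suffice. We define forms on the span of each block of Proposition~\ref{prop:structure} and extend them by zero on the other blocks. The forms $f,g$ in \eqref{eq:closed} then belong to the block of $v$.

For a block of rank one, take one nonzero form. For a block of rank two, take for each member $v$ a form with kernel $\Q v$. The left side of \eqref{eq:closed} vanishes on $v$, so it is a multiple of that form.

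For a circuit, write its dependence as $\sum c_iv_i=0$ with all $c_i\neq0$. Each vector of its span is $\sum t_ic_iv_i$, where the $t_i$ are unique up to adding a common constant. Take the forms $t_i-t_j$. For $v=\pm v_k$, the left side of \eqref{eq:closed} is $\pm c_k\bigl((t_k-t_i)-(t_k-t_j)\bigr)$ for some $i,j$, which is a multiple of $t_j-t_i$.

In each case the chosen forms have trivial common kernel on the span of the block.
\end{proof}

Fix $\mathcal F$, and fix $r$ and $\ell$ for each instance of \eqref{eq:closed}. Consider the coefficients of the forms in $\mathcal F$, the values $f(v)$, and the numbers $1/r$, $1/(rf(v))$ and $1/(rg(v))$. Choose an integer $c\geq3$, divisible by every nonzero $f(v)$, such that all these finitely many numbers lie in $c^{-1}\Z$ and have absolute value at most $c/3$. Put $m_k=c^{(k+1)^2}$, and let $\|\cdot\|$ denote the sum of the absolute values of the coordinates.

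\begin{definition}
A \emph{$k$-form} is a function $F(x,p)=f(x)+t(p)$, where $f\in\mathcal F$ and $t$ is an affine function whose coefficients, including the constant, lie in $c^{-k}\Z\cap[-m_k,m_k]$. We write $(x,p)\sim_k(x',p')$ if the two tuples are coordinatewise congruent modulo $m_k$ and every $k$-form has the same sign, in $\{-,0,+\}$, at both.
\end{definition}

Clearly ${\sim_{k+1}}\subseteq{\sim_k}$. The relation $\sim_0$ preserves atoms, because $x=p_i$ iff all the $0$-forms $f(x)-f(p_i)$ vanish.

\begin{lemma}\label{lem:forth}
Let $(x,p)\sim_{k+1}(x',p')$ and $v\in\pm D$. Then $(x+v,p)\sim_k(x'+v,p')$. Moreover, for every $\lambda\in\N$ there is $\lambda'\in\N$ with
\[
(x+\lambda v,p)\sim_k(x'+\lambda'v,p')\quad\text{and}\quad\lambda'\leq m_k(2+\|x'\|+\|p'\|).
\]
\end{lemma}

\begin{proof}
If $F=f+t$ is a $k$-form, then $F(x+v,p)=F(x,p)+f(v)$ is a $(k+1)$-form. This proves the first claim.

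For the second, the $k$-forms with $f(v)=0$ are constant along the ray. For each of the others put $\rho_F=-F(x,p)/f(v)$, so that
\[
F(x+\lambda v,p)=f(v)(\lambda-\rho_F).
\]
Call these numbers, together with $0$, the \emph{thresholds}. Each threshold $\rho$ has a counterpart $\rho'$ computed from $(x',p')$. We need $\lambda'\equiv\lambda\pmod{m_k}$ that compares with each $\rho'$ as $\lambda$ compares with $\rho$. We use two facts.

First, $\rho-\rho'\in m_k\Z$. Indeed, $F(x,p)-F(x',p')$ lies in $c^{-k}m_{k+1}\Z=c^{k+3}m_k\Z$, and $f(v)$ divides $c$.

Second, for thresholds $\rho,\tau$ and $j\in\{0,1\}$, the numbers $\tau-\rho-jm_k$ and $\tau'-\rho'-jm_k$ have the same sign. Indeed, for $F=f+t$ and $G=g+s$, equation \eqref{eq:closed} gives
\[
\rho_F-\rho_G-jm_k=-r\Bigl(\ell(x)+\frac{t(p)}{rf(v)}-\frac{s(p)}{rg(v)}+\frac{jm_k}{r}\Bigr),
\]
and the bracket is a $(k+1)$-form by the choice of $c$. For comparisons with the threshold $0$, use the $(k+1)$-forms $F\pm jm_kf(v)$. In particular, the thresholds and their counterparts are ordered in the same way.

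Let $\rho$ be a largest threshold with $\rho\leq\lambda$. Let $\tau$ be a smallest threshold above $\lambda$, with $\tau=\tau'=\infty$ if there is none. There are three cases.
\begin{itemize}
\item If $\lambda=\rho$, take $\lambda'=\rho'$.
\item If $\tau-\rho\leq m_k$, then $\tau-\rho$ and $\tau'-\rho'$ both lie in $(0,m_k]$ and differ by a multiple of $m_k$. So they are equal, and we take $\lambda'=\lambda+\rho'-\rho$.
\item Otherwise $\lambda>\rho$ and $\tau'-\rho'>m_k$. Take the least integer $\lambda'>\rho'$ congruent to $\lambda$ modulo $m_k$. Then $\lambda'<\tau'$.
\end{itemize}
In every case $\lambda'$ has the required residue and position, and $0\leq\rho'\leq\lambda'\leq\rho'+m_k$. The bound follows from $\rho'\leq m_k(1+\|x'\|+\|p'\|)$.
\end{proof}

\begin{theorem}\label{thm:ps}
If $\spr(D)\leq2$, satisfiability for $\mathcal L(D)$ is in $\PS$.
\end{theorem}

\begin{proof}
Let $\varphi$ have degree $k$ and hold at $x$ in $p$. By Lemma~\ref{lem:forth}, it holds throughout the $\sim_k$-class of $(x,p)$. Write the members of this class as $b+m_kz$, where $b$ is a fixed tuple with entries in $[0,m_k)$. After multiplication by $c^k$, the sign conditions become a finite system of linear inequalities in $N=d(n+1)$ integer unknowns $z$. Its coefficients are integers with polynomially many bits.

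If such a system has an integer solution, it has one with entries of absolute value at most $(N+1)\Delta$, where $\Delta$ is the largest absolute value of a subdeterminant of the augmented matrix (\cite{GaS}; see \cite[Theorem 17.1]{Schrijver}). These subdeterminants have order at most $N+1$, however many inequalities there are. So the class has a member with polynomially many bits.

Guess this member and evaluate $\varphi$ on an alternating machine. By Lemma~\ref{lem:forth} with $(x',p')=(x,p)$, a modality $[v^*]$ at a point $x$ need only range over $\lambda\leq m_k(2+\|x\|+\|p\|)$. A branch makes at most $k$ moves, each of which multiplies $2+\|x\|+\|p\|$ by $O(m_k)$. All numbers therefore have polynomially many bits. The algorithm runs in alternating polynomial time, which equals $\PS$ \cite{CKS}.
\end{proof}

\subsection{Classification}

\begin{theorem}\label{thm:main}
For every compass $D$, satisfiability for $\mathcal L(D)$ is $\NP$-complete if $\spr(D)=1$, $\PS$-complete if $\spr(D)=2$, and $\AEE$-complete if $\spr(D)\geq3$. The last two statements also hold for formulas with one agent.
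\end{theorem}

\begin{proof}
By Theorems~\ref{thm:pshard}--\ref{thm:ps}, only membership in $\AEE$ remains. Translate $\h_i$ at $x$ as $x=p_i$, and $[v^*]\psi$ at $x$ as $\forall\lambda\geq0\ \forall y\,(y=x+\lambda v\to\psi(y))$. For $[v]\psi$, take $\lambda=1$. Quantifying $x$ and $p$ existentially gives, in polynomial time, a sentence of Presburger arithmetic that is true iff the formula is satisfiable.
\end{proof}

Since $\PS\subsetneq\mathsf{ExpSpace}\subseteq\AEE$, the gap between spread two and spread three does not depend on any complexity assumption.

\section{Space and motion}\label{sec:motion}

Compasses of high dimension also arise in the ordinary plane, once agents can move. Fix $n\geq2$ agents in $\Z^2$. Following \cite{BFL}, a \emph{joint action} $\delta$ tells each agent to stay or to take one step up, down, left or right. It changes the positions of the agents and keeps the point of evaluation. The logic of motion in \cite{BFL} has no iteration.

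Let $\mathcal L_n^{\mathrm{joint}}$ extend the language of $\textsf{CL-P}^*$ for these agents by $[\delta]$ and $[\delta^*]$ for every joint action $\delta$. The formula $[\delta^*]\varphi$ says that $\varphi$ holds after any number of repetitions of $\delta$. There are no atomic facts, tests or other compound programs. Let $\mathcal L_n^{\mathrm{solo}}$ be the fragment in which each $\delta$ moves exactly one agent.

\begin{theorem}
For every fixed $n\geq2$, satisfiability is $\PS$-complete for $\mathcal L_n^{\mathrm{solo}}$ and $\AEE$-complete for $\mathcal L_n^{\mathrm{joint}}$.
\end{theorem}

\begin{proof}
Truth at $x$ in $p$ depends only on $z=(p_1-x,\dots,p_n-x)$, which ranges over all of $\Z^{2n}$. Let $a_i$ and $b_i$ be the unit vectors for the horizontal and vertical coordinates of agent $i$. A joint action adds to $z$ a vector $\sum_i\delta_i$ with $\delta_i\in\{0,\pm a_i,\pm b_i\}$. A step of the point of evaluation adds $\pm\sum a_i$ or $\pm\sum b_i$. The action in which nobody moves can be deleted from formulas.

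For either language, let $D$ contain one vector from each pair of opposite nonzero vectors arising in this way. This is a compass. The language and the one-agent fragment of $\mathcal L(D)$, with its agent at the origin, translate linearly into each other. Programs correspond directly, $\h$ corresponds to $\bigwedge_i\h_i$, and $\h_i$ corresponds to $\Diamond_{\{a_j,b_j\,:\,j\neq i\}}\h$.

In the solo case, $D$ is the direct sum of the circuits $\{a_1,\dots,a_n,\sum a_i\}$ and $\{b_1,\dots,b_n,\sum b_i\}$. Its spread is two by Proposition~\ref{prop:structure}. In the joint case, $\pm D$ contains the difference of any two unit vectors belonging to different agents. These differences span the hyperplane on which the coordinates sum to zero. It contains none of the $2n$ unit vectors, so the spread is $2n\geq4$. Theorem~\ref{thm:main} gives both claims.
\end{proof}

\section{Perspectives}\label{sec:persp}

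\paragraph{Lines instead of rays.}
Lemmas~\ref{lem:const} and~\ref{lem:share} rely on modalities that look only one way along a direction. We do not know the classification when $[v^*]$ is replaced by a modality ranging over the whole line $x+\Z v$.

\paragraph{Continuous space.}
Spread is also defined for rational directions in $\mathbb R^d$. Our third lower bound stores information in residue classes, so it does not transfer to that setting. It would be interesting to know whether spread still determines the complexity there.

\end{document}
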